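# The Locality of Covering, Packing and Multicommodity Flows: A Primal-Dual Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How far must information travel before a network can approximately solve a covering or packing linear program? Kuhn, Moscibroda and Wattenhofer showed that $O(\log n)$ rounds suffice for a constant ratio, and that $\Omega(\sqrt{\log n/\log\log n})$ rounds are necessary. We close this gap. With messages of unrestricted size, we prove the following bounds on the number of rounds needed for approximation ratio $\alpha$.

- *Fractional set cover and its dual* take $\Theta(\log n/\log\alpha)$ rounds, for $1+n^{-1/800}\le\alpha\le n^{1/800}$. In this range, a $(1+\epsilon)$-approximation with $\epsilon\le1$ takes $\Theta(\log n/\epsilon)$ rounds.
- *Passive commodity monitoring and maximum multicommodity flow* along paths of at most $L$ hops need $\Omega(L\log L/\log\alpha)$ rounds on directed networks of size polynomial in $L$, for $1+L^{-1/800}\le\alpha\le L^{1/800}$. This is optimal for networks of that size.

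Both bounds come from a more general fact. On every topology, if programs of exponential size are allowed, the best achievable ratio equals the overlap of the best fractional sparse cover, up to a factor of two in the radius. An algebraic construction makes the hard programs polynomially small on worst-case topologies.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** algorithms, theory

**Keywords:** distributed lower bounds, covering and packing, multicommodity flows, sparse covers

## 1. INTRODUCTION

Awerbuch and Khandekar [1] gave a distributed algorithm for two dual problems. One is to monitor all short paths of a network at minimum cost. The other is to route a maximum multicommodity flow along these paths. Their algorithm specializes a solver for fractional set cover. Its convergence time is polynomial in the path length and poly-logarithmic in the size of the network.

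We ask how much of this time is unavoidable. For general covering and packing programs the question goes back to Papadimitriou and Yannakakis [17]. In terms of the size of the program, the fastest known method covers the network by overlapping clusters of small radius, solves each cluster exactly, and averages the solutions [14]. We show that this method cannot be improved.

### 1.1 Distributed Models

Computation proceeds in synchronous rounds. In each round, neighbors exchange messages of unrestricted size. Nodes have distinct identifiers and know an upper bound $n$ on their number.

- In the *client/server model* [3, 14], there is a node for each row and each column of the program. A row and a column are neighbors if their entry is nonzero. Each node knows its own coefficients.
- In the ROUTERS *model* [1], the nodes are the routers of a directed network, and links carry messages in both directions. A router knows its own links and the list of all commodities.

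**Complexity measures.** The *convergence time* is the number of rounds. An algorithm is an *$\alpha$-approximation* if it gives one of the following guarantees on all inputs.

- *In expectation:* the output is always feasible, and its expected value is within a factor $\alpha$ of the optimum.
- *With constant probability:* with probability at least $1/100$, the output is feasible and within a factor $\alpha$ of the optimum.

Our lower bounds use only one property of an $r$-round algorithm: the joint distribution of the outputs of a set of nodes is determined by the inputs within distance $r$ of that set. They therefore also hold with shared randomness and with quantum communication [9].

### 1.2 Covering and Packing Problems

Let $A$ be a nonnegative matrix without zero rows. Its rows are *clients* $i$, and its columns are *servers* $j$ with costs $c_j>0$. The covering program and its dual packing program are

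$$\min\ \sum_j c_jx_j\quad\text{s.t.}\quad \sum_jA_{ij}x_j\ge1\ \ \forall i,\qquad x\ge0,\tag{1}$$

$$\max\ \sum_i y_i\quad\text{s.t.}\quad \sum_iA_{ij}y_i\le c_j\ \ \forall j,\qquad y\ge0.\tag{2}$$

Server $j$ must output $x_j$, and client $i$ must output $y_i$. For a 0/1 matrix, (1) is fractional set cover.

### 1.3 Monitoring and Multicommodity Flow Problems

Each link $e$ of a directed network has a number $c_e>0$. Commodity $i$ has a source, a sink and a number $d_i>0$. Let $\mathcal P_i$ be its set of source-sink paths with at most $L$ hops.

*Passive commodity monitoring* (PFM) asks for frequencies $x_e\ge0$ that minimize $\sum_ec_ex_e$, subject to $\sum_{e\in p}x_e\ge d_i$ for all $i$ and all $p\in\mathcal P_i$.

*Maximum multicommodity flow* (MCF) asks for path flows $f_p\ge0$ that maximize $\sum_id_i\sum_{p\in\mathcal P_i}f_p$, subject to the capacities $c_e$.

Each router outputs the frequencies, or the flow of each commodity, on its own links. After scaling, these are the programs (1) and (2), with paths as clients and links as servers.

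### 1.4 Our results

**THEOREM 1.1 (MAIN).** *Let $n$ be sufficiently large and let $1+n^{-1/800}\le\alpha\le n^{1/800}$. In the client/server model, the optimal convergence time of an $\alpha$-approximation is*

$$\Theta\left(\frac{\log n}{\log\alpha}\right),$$

*both for (1) and for (2). The lower bound holds for 0/1 matrices with unit costs.*

The upper bound is known [14], and the lower bound is new. In this range, the best ratio achievable in $r$ rounds is thus $n^{\Theta(1/r)}$. The same lower bound holds for integral set cover and for minimum dominating set (Section 2.4).

**THEOREM 1.2.** *Let $L$ be sufficiently large and let $1+L^{-1/800}\le\alpha\le L^{1/800}$. For each of PFM and MCF there is a directed acyclic network, with at most $L^{30}$ routers and all $d_i=1$, on which every $\alpha$-approximation in the* ROUTERS *model needs*

$$\Omega\left(\frac{L\log L}{\log\alpha}\right)$$

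*rounds. This holds even if the network and the commodities are known in advance, so that only the numbers $c_e$ are private. Conversely, $O(L\log n/\log\alpha)$ rounds suffice on every $n$-node network, for $1+1/n\le\alpha\le n$.*

So the path length, the accuracy and a logarithmic factor multiply. On networks of size polynomial in $L$, a $(1+\epsilon)$-approximation takes $\Theta(L\log L/\epsilon)$ rounds, for $L^{-1/800}\le\epsilon\le1$.

Our third result applies to each topology separately. A *topology* is a finite graph $G=(V,E)$ with a nonempty family $\mathcal S$ of node sets, called *scopes*. Each scope has a designated *home* among its nodes. In a *program on the topology*, each server has a home in $V$. Each client has a scope, shares the home of that scope, and uses only servers whose homes lie in the scope. The topology and the matrix are public, and the costs are the input.

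An algorithm has *reach* $h$ if, for every $v\in V$, the joint distribution of the outputs with home $v$ is determined by the costs of the servers whose homes are within distance $h$ of $v$.

An *$r$-cluster* is any subset of a ball of radius $r$ in $G$. Define

$$\chi(r)=\min\Big\{\max_{v}\sum_{C\ni v}w_C\ :\ \sum_{C\supseteq S}w_C\ge1\ \ \forall S\in\mathcal S,\quad w\ge0\Big\},\tag{3}$$

where $C$ ranges over $r$-clusters. This is a fractional version of the overlap of a sparse cover [2].

**THEOREM 1.3.** *Fix a topology in which every scope is an $r$-cluster. On all covering and packing programs on this topology, a deterministic algorithm of reach $2r$ achieves ratio $\chi(r)$. For every $\alpha<\chi(r)$ there are a covering matrix and a packing matrix on this topology, of size exponential in $|V|$, for which no algorithm of reach $r$ is an $\alpha$-approximation in expectation.*

**What remains open.** The rows and columns in the lower bound of Theorem 1.1 have polynomially many nonzero entries, so it does not improve the known bounds for matching or vertex cover. For the same reason, Theorem 1.2 leaves a gap when $L=n^{o(1)}$. Our upper bounds use large messages, unlike the algorithm of [1].

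### 1.5 Existing work

| Problem | Reference | Ratio $\alpha\ge2$ | Ratio $1+\epsilon$ |
|---|---|---|---|
| (1), (2) | [14] | $O(\log n/\log\alpha)$ | $O(\log n/\epsilon)$ |
| (1), (2) | [14] | $\Omega\big(\sqrt{\log n/\log(\alpha\log n)}\big)$ | $\Omega\big(\sqrt{\log n/\log\log n}\big)$ |
| (1), (2) | this paper | $\Omega(\log n/\log\alpha)$ | $\Omega(\log n/\epsilon)$ |
| PFM, MCF | [1] | $\tilde O(L^3)$ | $\tilde O(L^3/\epsilon^4)$ |
| PFM, MCF | this paper | $\Omega(L\log L/\log\alpha)$ | $\Omega(L\log L/\epsilon)$ |

*Figure 1: Convergence times. Our bounds hold in the ranges of Theorems 1.1 and 1.2. The notation $\tilde O$ hides poly-logarithmic factors.*

**Fractional problems.** The closest work is that of Kuhn, Moscibroda and Wattenhofer [14]. They prove that $r$ rounds allow ratio $n^{O(1/r)}$ and force ratio $n^{\Omega(1/r^2)}/r$. Their hard instances have degree exponential in $r$ and girth larger than $r$, which accounts for the square. Our instances also have large degrees, but their neighborhoods are far from being trees. A separate bound of $\Omega(1/\epsilon)$ already holds on paths; see, for example, [19].

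**Integral problems.** Logarithmic lower bounds are known for several integral problems [4, 11], including $\Omega(\log n/\epsilon)$ for small $\epsilon$ [5, 7]. Fleming, Hopkins and Yoshida [8] prove an $\Omega(\log n)$ bound for approximating dominating set within $(1-\epsilon)\ln\Delta$ at large constant degree $\Delta$. Bounds of this kind rely on integrality: at constant degree and constant accuracy, the fractional programs can be solved in a constant number of rounds.

**Flow algorithms.** Haeupler, Hershkowitz and Saranurak [12] compute nearly integral hop-bounded flows with small messages, in time polynomial in $L$. Theorem 1.2 concerns many commodities and does not apply to their single-commodity problem.

**Techniques.** Our upper bounds use the method of [14], which builds on [2, 15]. Decompositions have been tied to approximation in other senses, for derandomization [10] and for constraint satisfaction [18]. We borrow three devices:

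- Cayley graphs of $2\times2$ matrices whose entries grow along reduced words, as in Margulis [16] and Serre [20].
- Subdivision of edges to gain a factor $1/\epsilon$, as in [5, 7].
- Labels that make source-sink paths unique, as in Hesse [13] and Chuzhoy and Khanna [6].

## 2. LOWER BOUNDS FOR SET-COVER AND ITS DUAL

Section 2.1 gives a framework for constructing hard programs. Section 2.2 applies it to arbitrary topologies. Section 2.3 gives an instance of polynomial size, and Section 2.4 derives Theorem 1.1 from it.

### 2.1 A Framework for Lower Bounds

The idea is as follows. Every node has one server for each of many *threads*. Buying a single thread at all nodes covers all clients. One secret thread is cheap everywhere. Every other thread is a *decoy*, which is cheap only in a limited region. A dual solution shows that any cover made of decoys is expensive. Finally, each node sees many decoys that it cannot tell from the secret thread.

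**DEFINITION 2.1.** A *decoy system* of reach $h$ on a topology $(G,\mathcal S)$ consists of

- a finite abelian group $W$, with subgroups $Z_v$ and $H_v$ for each node $v$;
- weights $\mu_v>0$ on the nodes and $\nu_S\ge0$ on the scopes;
- for each $g\in W$ and each scope $S$, a probability distribution $\tau_g(S,\cdot)$ on $S$.

Define the *load* $\lambda_g(v)=\sum_S\nu_S\tau_g(S,v)$. Two rules must hold.

- **Hiding rule.** $Z_v\subseteq H_w$ whenever $\mathrm{dist}(v,w)\le h$.
- **Load rule.** $\lambda_g(v)\le\mu_v$ whenever $g\in H_v\setminus\{0\}$.

We write $\mu=\sum_v\mu_v$, $\nu=\sum_S\nu_S$ and $D_v=\sum_{S\ni v}\nu_S$. Note that $\lambda_g(v)\le D_v$ for every $g$. Let

$$\eta=\max_v\ \frac{\max\{1,\,D_v/\mu_v\}}{|Z_v|}.$$

Figure 2 defines two programs for each *secret* $\sigma\in W$. Only the costs depend on $\sigma$.

> 1. For each $v\in V$ and $a\in W$ there is a server $(v,a)$ with home $v$.
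> 2. The server is *cheap*, with cost $\mu_v$, if $a-\sigma\in H_v$. Otherwise it is *expensive*, with cost $\mu_v+D_v$.
> 3. For each $S\in\mathcal S$ and $z\in W$ there is a client $(S,z)$ with scope $S$.
> 4. The covering program (1) has the matrix $A_{(S,z),(v,a)}=\tau_{a-z}(S,v)$.
> 5. The packing program (2) has the same matrix, except that the entries with $a=z$ are zero.

*Figure 2: The hard programs of a decoy system*

The load rule and the choice of the expensive cost give

$$\lambda_{a-\sigma}(v)\le c_{v,a}\qquad\text{for all }v\text{ and all }a\ne\sigma.\tag{4}$$

Each program has a *planted solution*. For covering, set $x_{v,\sigma}=1$ for all $v$ and all other variables to zero. Client $(S,z)$ receives $\sum_v\tau_{\sigma-z}(S,v)=1$, and the cost is $\mu$. For packing, set $y_{S,\sigma}=\nu_S$ for all $S$ and all other variables to zero. This is feasible by (4), and its value is $\nu$.

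**LEMMA 2.2.** *Let $\sigma$ be uniformly random, and consider an algorithm of reach $h$ whose output is always feasible. For covering, its expected cost is at least $(1-\eta)\nu$. For packing, if $\eta<1$, its expected value is at most $\mu/(1-\eta)$. Both statements remain true if the expensive servers are deleted.*

Thus, for some secret, the algorithm loses a factor of at least $(1-\eta)\nu/\mu$ against the planted solution.

PROOF. Let $(u_a)_{a\in W}$ be any nonnegative vector computed from the outputs with home $v$. The costs at a node $w$ depend only on the coset $\sigma+H_w$. By the hiding rule, for $g\in Z_v$ the vector $u$ has the same distribution under the secrets $\sigma$ and $\sigma+g$. Since $\sigma+g$ is also uniform, we get $\mathbb E[u_{\sigma+g}]=\mathbb E[u_\sigma]$. Summing over $g\in Z_v$ gives

$$\mathbb E[u_\sigma]\le\frac1{|Z_v|}\,\mathbb E\Big[\sum_au_a\Big].\tag{5}$$

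For covering, multiply the constraint of client $(S,\sigma)$ by $\nu_S$ and sum over $S$. By (4),

$$\nu\ \le\ \sum_{v,a}\lambda_{a-\sigma}(v)\,x_{v,a}\ \le\ \mathrm{cost}(x)+\sum_vD_v\,x_{v,\sigma}.\tag{6}$$

By (5), the last sum has expectation at most $\eta\,\mathbb E\big[\sum_{v,a}\mu_vx_{v,a}\big]\le\eta\,\mathbb E[\mathrm{cost}(x)]$. Hence $\mathbb E[\mathrm{cost}(x)]\ge\nu/(1+\eta)\ge(1-\eta)\nu$.

For packing, sum the constraints of the servers $(v,\sigma)$ over $v$. Each variable $y_{S,z}$ with $z\ne\sigma$ has total coefficient $1$. Therefore

$$\mathrm{value}(y)\ \le\ \mu+\sum_Sy_{S,\sigma}.\tag{7}$$

By (5), the last sum has expectation at most $\eta\,\mathbb E[\mathrm{value}(y)]$, which gives the claim.

Deleting the expensive servers fixes some covering variables at zero and removes packing constraints that we did not use. The planted solutions remain feasible. □

### 2.2 Sparse Covers and the Proof of Theorem 1.3

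**The algorithm.** Let $w$ be a feasible solution of (3) with objective value $\chi$. For each cluster $C$, take the clients whose scopes lie in $C$ and the servers whose homes lie in $C$. Solve this subprogram optimally, breaking ties by a fixed rule, and call the solutions $x^C$ and $y^C$. Output

$$x=\sum_Cw_Cx^C\qquad\text{or}\qquad y=\frac1\chi\sum_Cw_Cy^C.$$

Let $x^*$ and $y^*$ be global optima. The vector $x$ is feasible, since every scope lies in clusters of total weight at least $1$. The restriction of $x^*$ to $C$ is feasible for the subprogram, so $\mathrm{cost}(x)\le\chi\cdot\mathrm{cost}(x^*)$.

The vector $y$ is feasible, since every node lies in clusters of total weight at most $\chi$. The restriction of $y^*$ to the clients of $C$ is feasible for the subprogram, so $\mathrm{value}(y)\ge\mathrm{value}(y^*)/\chi$.

The outputs at $v$ involve only clusters that contain $v$. Hence the reach is $2r$.

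**The lower bound.** LP duality applied to (3) gives nonnegative weights with $\mu=1$ and $\nu=\chi(r)$, such that

$$\sum_{S\subseteq C}\nu_S\le\sum_{v\in C}\mu_v\qquad\text{for every $r$-cluster }C.\tag{8}$$

Increase the $\mu_v$ slightly, so that they are positive and still $\nu/\mu>\alpha$.

Let $W=\mathbb Z_Q^{V}$ for a large integer $Q$. Let $Z_v$ consist of the vectors supported on $\{v\}$. Let $H_w$ consist of the vectors supported on the ball of radius $r$ around $w$. The hiding rule holds with $h=r$.

Fix $g\ne0$ and let $U=\{w:g\in H_w\}$. This set lies within distance $r$ of any node in the support of $g$, so all its subsets are $r$-clusters. If a scope $S$ is not contained in $U$, concentrate $\tau_g(S,\cdot)$ on a node outside $U$. For the scopes inside $U$, inequality (8) is Hall's condition. Their weights can therefore be distributed among their nodes so that each $v$ receives at most $\mu_v$. This defines $\tau_g$ and gives the load rule. Choose $\tau_0$, and the distributions of scopes of weight zero, arbitrarily.

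As $Q$ grows, $\eta$ tends to zero, and Lemma 2.2 completes the proof of Theorem 1.3. □

When the graph is not known in advance, a good cover can be found locally. We include a proof because the flow programs have exponentially many clients, while we need a bound in terms of the number of routers.

**LEMMA 2.3.** *Suppose that $G$ has at most $n$ nodes and that every scope lies within distance $\ell\ge1$ of its home. For $1+1/n\le\alpha\le n$, a deterministic $\alpha$-approximation of (1) and (2) can be computed in $O(\ell\log n/\log\alpha)$ rounds on $G$.*

PROOF. Let $\beta=\ln\alpha/(3\ell)$ and $R=\ell+\beta^{-1}\ln\big(n/(1-\alpha^{-1/3})\big)$. Define

$$\phi(j)=\max\{0,\,e^{-\beta j}-e^{-\beta R}\},\qquad \pi_u(v)=\frac{\phi(\mathrm{dist}(u,v))}{\sum_{u'}\phi(\mathrm{dist}(u',v))}.$$

Take a scope $S$ with home $o$, and let $\Phi=\sum_ue^{-\beta\,\mathrm{dist}(u,o)}\ge1$. For $v\in S$, the denominator of $\pi_u(v)$ is at most $e^{\beta\ell}\Phi$. Its numerator is at least $e^{-\beta\ell}e^{-\beta\,\mathrm{dist}(u,o)}-e^{-\beta R}$. Hence

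$$\sum_u\min_{v\in S}\pi_u(v)\ \ge\ e^{-2\beta\ell}\big(1-ne^{-\beta(R-\ell)}\big)=1/\alpha .$$

For each $u$ and each $\theta>0$, give the cluster $\{v:\pi_u(v)>\theta\}$ the weight $\alpha\,d\theta$. Every scope is covered with weight at least $1$. Every node has overlap $\alpha\sum_u\pi_u(v)=\alpha$. A node can determine its clusters and their subprograms from its ball of radius $O(R)$, and then run the algorithm above. □

Taking $\ell=1$ and $\ell=L$ gives the upper bounds in Theorems 1.1 and 1.2.

### 2.3 A Decoy System of Polynomial Size

The group in Section 2.2 has one coordinate for every node. We now construct a system in which the secret has only logarithmically many bits.

**LEMMA 2.4.** *Let $B$ be sufficiently large and let $1+B^{-1/200}\le\alpha\le B^{1/200}$. There is a decoy system with the following properties.*

1. *The scopes are the edges of a graph of maximum degree $q\le4\alpha^2$. All weights equal $1$, and each $\tau_g(S,\cdot)$ is concentrated on one endpoint of $S$.*
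2. *$|W|\le B$ and $|V|+|E|\le B^3$.*
3. *The reach satisfies $h\ge8$ and $h=\Omega(\log B/\log\alpha)$.*
4. *$|E|/|V|\ge\alpha^2$, and $|Z_v|\ge B^{0.45}$ for all $v$.*

PROOF. The construction has three parameters: a power of two $q\ge4$, and positive integers $m$ and $\rho$.

**The group.** Let $\mathcal R=\mathbb F_q[X]/(X^{2m+2})$, and let $W=\mathcal R^2$ under addition. We view $f\in W$ as a polynomial of degree at most $2m+1$ with coefficients in $\mathbb F_q^2$, and set $\deg0=-\infty$. For $b\in\mathbb F_q$, let

$$N_b=\begin{pmatrix}b&1\\ b^2&b\end{pmatrix},\qquad \gamma_b=I+XN_b .$$

In characteristic two we have $N_b^2=0$ and $\gamma_b^2=I$. Multiplication by $\gamma_b$ raises the degree by at most one. We claim:

$$\text{if } 0\le\deg f\le2m,\ \text{ then }\ \deg(\gamma_bf)=\deg f+1\ \text{ for all but at most one } b.\tag{9}$$

To see this, let $j=\deg f$, and let $(f_1,f_2)\ne0$ be the leading coefficient of $f$. The coefficient of $X^{j+1}$ in $\gamma_bf$ is $(bf_1+f_2)\cdot(1,b)^{\mathsf T}$. It vanishes for at most one $b$.

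**The graph.** Let $V_0$ be the group of matrices generated by the $\gamma_b$. Join $v$ to $\gamma_bv$ for every $v\in V_0$ and every $b$. The $\gamma_b$ are distinct involutions, so this is a simple $q$-regular graph $G_0$. It has at most $|\mathcal R|^4=|W|^2$ nodes.

Obtain $G$ by replacing every edge of $G_0$ with a path of $\rho$ edges. Each edge of $G$ is a scope, with either endpoint as its home. Then

$$|E|=\frac{\rho q}{2}\,|V_0|,\qquad \frac{|E|}{|V|}=\frac{\rho q}{(\rho-1)q+2}.\tag{10}$$

**The hiding rule.** For $v\in V_0$, define the subgroups

$$Z_v=\{g:\deg(vg)\le m\},\qquad H_v=\{g:\deg(vg)\le2m\}.$$

For a subdivision node $w$, let $H_w=W$, and let $Z_w=Z_v$ for a nearest $v\in V_0$. Each $Z_v$ has $q^{2m+2}$ elements.

If $v$ and $v'$ are within distance $m$ in $G_0$, then $Z_v\subseteq H_{v'}$, since each step raises the degree by at most one. Now suppose that a node $w$ of $G$ is within distance $m\rho$ of $v'\in V_0$. Its nearest node $v\in V_0$ is within distance $(m+\frac12)\rho$ of $v'$ in $G$, and hence within distance $m$ in $G_0$. So the hiding rule holds with $h=m\rho$.

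**The load rule.** Fix $g\in W$. Orient each edge of $G_0$ from the endpoint $v$ with the larger value of $\deg(vg)$ to the other endpoint, breaking ties arbitrarily. Orient the corresponding path of $G$ in the same direction. Let $\tau_g(S,\cdot)$ be concentrated on the tail of the edge $S$. The load of a node is then its out-degree.

A subdivision node has out-degree $1$. Let $v\in V_0$ and $g\in H_v\setminus\{0\}$. By (9) with $f=vg$, all but at most one of the edges at $v$ point toward $v$. This proves the load rule.

**The parameters.** There are two cases.

- If $\alpha^2\ge3/2$, take $\rho=1$ and let $q$ be the power of two in $[2\alpha^2,4\alpha^2)$. By (10), $|E|/|V|=q/2\ge\alpha^2$.
- Otherwise take $q=4$ and $\rho=\lfloor1/(2\alpha^2-2)\rfloor$. By (10), $|E|/|V|=2\rho/(2\rho-1)\ge\alpha^2$.

In both cases $\rho/\log q=\Omega(1/\log\alpha)$. Also $\rho\le B^{1/200}$, and $q\le B^{1/64}$ for large $B$.

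Let $m$ be the largest integer with $|W|=q^{4m+4}\le B$. Then $m>\frac14\log_qB-2\ge\frac18\log_qB\ge8$, which gives property 3. Since $q^{4m+8}>B$, we have $|Z_v|>\sqrt B/q^2\ge B^{0.45}$. Finally, $|V|+|E|\le2|E|\le\rho qB^2\le B^3$. □

### 2.4 Proof of Theorem 1.1

**LEMMA 2.5.** *For the system of Lemma 2.4, no algorithm of reach $h$ is an $\alpha$-approximation for either program in Figure 2. This holds with or without the expensive servers, and even if the output is compared only with the planted solution.*

PROOF. We have $\eta\le q/B^{0.45}$ and $\nu/\mu\ge\alpha^2$. Hence $(1-\eta)\nu/\mu>\alpha$, and Lemma 2.2 excludes a guarantee in expectation.

Now consider a guarantee with constant probability. The matrices are 0/1, and cheap servers have cost $1$. Moreover, every client $(S,z)$ has a cheap server. If $z\ne\sigma$, it has one on thread $\sigma$. If $z=\sigma$, it has one on thread $\sigma+g$, for any $v\in S$ and any nonzero $g\in Z_v$. We may therefore truncate all outputs to $[0,1]$ without harming a successful run.

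Call the nodes *sites* in the covering case, and call the edges sites in the packing case. Let $K$ be the number of sites. Each site outputs a vector $(u_a)_{a\in W}$. Let $U$ be the sum of all outputs, and let $U_\sigma$ be the sum of the coordinates $u_\sigma$ over all sites.

Put $T=B^{0.15}$, and call a site *heavy* if $\sum_au_a\ge T$. There are at most $U/T$ heavy sites, and each contributes at most $1$ to $U_\sigma$. Next apply (5) to the vector that equals $u$ if the site is not heavy, and is zero otherwise. It shows that the sites that are not heavy contribute at most $KT/B^{0.45}=K/T^2$ in expectation. By Markov's inequality, with probability at least $1-1/T$,

$$U_\sigma\le(U+K)/T.\tag{11}$$

We show that no run satisfying (11) is successful.

In a successful covering run, $U\le\mathrm{cost}(x)\le\alpha|V|$. Then (6) and (11) give

$$\alpha^2|V|\le|E|\le\alpha|V|+2q\alpha|V|/T,$$

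so $\alpha-1\le2q/T$.

In a successful packing run, $|E|\le\alpha U$, and hence $|V|\le U/\alpha$. Then (7) and (11) give $U\le U/\alpha+2\alpha U/T$, so $\alpha-1\le2\alpha^2/T$.

For large $B$, both conclusions contradict $\alpha-1\ge B^{-1/200}$. Thus for some secret the success probability is at most $1/T<1/100$. □

We now prove the lower bound of Theorem 1.1. Take $B=n^{1/4}$ and delete the expensive servers. The resulting programs have 0/1 matrices, unit costs and at most $n$ nodes. Use the names $(v,a)$ and $(S,z)$ as identifiers. Programs with different secrets are isomorphic by a translation, so global parameters such as the exact size and the maximum degree reveal nothing about $\sigma$.

Neighbors in the client/server graph have homes within distance $1$ in $G$. The initial knowledge of a node is determined by which servers are cheap within distance $1$ of its home. So an $r$-round algorithm has reach $r+1$. Lemma 2.5 gives $r\ge h=\Omega(\log n/\log\alpha)$. □

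**Remark.** The planted cover is integral, so the bound also holds for integral set cover. For dominating set, discard any server without clients, and add an edge between every two servers that share a client. The planted cover dominates this graph. Conversely, a dominating set becomes a cover of no greater size in one round, when each chosen client is replaced by one of its servers. An $r$-round algorithm thus yields a covering algorithm of reach $r+2$, and the same lower bound follows.

## 3. LOWER BOUND FOR THE PASSIVE COMMODITY MONITORING

We turn servers into links and clients into commodities. Two things must be arranged. Crossing an edge of $G$ must take $\Omega(L)$ hops. Also, a commodity must not be able to switch to the route of another commodity at a shared link. The first is possible because all servers of a client live at only two nodes of $G$. For the second we take many labeled copies.

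Apply Lemma 2.4 with $B=L/4$, and keep the expensive servers. All costs are $1$ or $q+1$. Take either matrix of Figure 2. Number the clients $1,\dots,N$. Number the servers $1,\dots,M$ so that those with the same home are consecutive. Let $P=MN^2+1$ and $\Lambda=\lfloor L/2\rfloor$. Give client $i$ the *direction* $\omega_i=(i,i^2)\in\mathbb Z_P^2$. Figure 3 defines the network.

> 1. For each server $j$ and each label $\xi\in\mathbb Z_P^2$, create a *server link* $e(j,\xi)$ with two new endpoints and cost $c_j$.
> 2. For each client $i$, with servers $j_1<\dots<j_t$, and each label $\xi$, create a commodity $(i,\xi)$ with a new source, a new sink and $d_{(i,\xi)}=1$. Its *route* visits, in this order, the source, the links $e(j_1,\xi+j_1\omega_i),\dots,e(j_t,\xi+j_t\omega_i)$, and the sink.
> 3. Join consecutive parts of the route by new directed *connectors*. A connector between servers with different homes is a path of $\Lambda$ links. Every other connector is a single link. All connector links have cost $q+1$.

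*Figure 3: The network built from a hard program*

Only the costs of the server links depend on the secret. Server numbers increase along connectors, so the network is acyclic. A client has at most $|W|\le L/4$ servers, and its route has at most one long connector. Hence a route has at most $2|W|+\Lambda\le L$ hops. Since $M,N\le B^4$, the number of routers is at most $P^2\big(2M+N(L+1)\big)\le L^{30}$.

**LEMMA 3.1.** *The route of a commodity is the only directed path from its source to its sink.*

PROOF. A path for commodity $(i,\xi)$ has first server link $e(j_1,\xi+j_1\omega_i)$ and last server link $e(j_t,\xi+j_t\omega_i)$. Suppose that the $k$th connector between them belongs to client $i_k$ and raises the server number by $\delta_k\ge1$. This connector adds $\delta_k\omega_{i_k}$ to the label. Therefore

$$\sum_k\delta_k=j_t-j_1,\qquad \sum_k\delta_k\,(i_k,i_k^2)\equiv(j_t-j_1)\,(i,i^2)\pmod P .$$

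All coordinates lie between $0$ and $MN^2<P$, so the congruence is an equality of integers. It follows that $\sum_k\delta_k(i_k-i)^2=0$. So every connector on the path belongs to client $i$. At most one connector of client $i$ leaves any server link, and hence the path is the route. □

**From monitoring to covering.** Use the covering matrix. Given frequencies on the network, define $x_j$ to be $1/P^2$ times the total frequency on the following links:

- the links $e(j,\xi)$, over all labels $\xi$;
- all connector links of the clients whose first server is $j$.

Average the monitoring constraints of the commodities $(i,\xi)$ over $\xi$. The result implies that $x$ covers client $i$. Since $c_j\le q+1$, the cost of $x$ is at most $1/P^2$ times the monitoring cost.

In the other direction, give frequency $1$ to every copy of every server in the planted cover. By Lemma 3.1 this monitors all source-sink paths, at cost $P^2|V|$. So an $\alpha$-approximation for monitoring yields a cover within a factor $\alpha$ of the planted one.

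**The reach.** View the edges of $G$ as segments of unit length, and place the routers on $G$ as follows. The endpoints of a server link lie at the home of the server. Each source or sink lies at the same point as its neighbor. The inner routers of a long connector are evenly spaced along the scope of its client. Adjacent routers are then within distance $1/\Lambda$.

The values $x_j$ with home $v$ are computed from the outputs of routers within distance $1$ of $v$. An $r$-round monitoring algorithm therefore gives a covering algorithm of reach $1+r/\Lambda$. By Lemma 2.5,

$$r>(h-1)\Lambda=\Omega(L\log L/\log\alpha).$$

This proves the lower bound of Theorem 1.2 for monitoring.

## 4. LOWER BOUND FOR THE MAXIMUM MULTICOMMODITY FLOWS

Build the network of Figure 3 from the packing matrix, and read the costs as capacities. Send one unit along the route of $(i,\xi)$, for every label $\xi$ and every client $i$ in the planted packing. The link $e(j,\xi)$ lies on exactly one route of each client of server $j$, and each connector lies on only one route. So this flow is feasible. Its value is $P^2|E|$.

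Now take the flow computed by an algorithm. By Lemma 3.1, commodity $(i,\xi)$ sends all of its flow along its route. Let $f_{i,\xi}$ be the amount on its first link, and put

$$y_i=\frac1{P^2}\sum_\xi f_{i,\xi}.$$

Averaging the capacity constraints of the links $e(j,\xi)$ over $\xi$ gives the constraint of server $j$ in (2). The value of $y$ is $1/P^2$ times the value of the flow. So an $\alpha$-approximate flow yields a packing within a factor $\alpha$ of the planted one.

As in Section 3, the values $y_i$ with home $v$ are computed from the outputs of routers within distance $1$ of $v$. An $r$-round flow algorithm thus gives a packing algorithm of reach $1+r/\Lambda$. Lemma 2.5 again gives $r>(h-1)\Lambda$. This completes the proof of Theorem 1.2. □
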